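\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sos}{SOS}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of almost global data-driven stabilization\\
of polynomial systems by density functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Camlibel, Carloni and van Waarde gave a sum of squares condition for
designing a rational controller for an unknown input-affine polynomial system.
The noise has bounded energy, the data satisfy a rank condition, and a candidate
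density satisfies an integrability condition. For each system consistent with the
data, the controller then drives almost every initial state to the equilibrium at
the origin. Their proof combines a specialized S-lemma with Rantzer's dual
Lyapunov theorem. We give a short proof under the same hypotheses that quotes
neither result. The algebraic part is the evaluation of a quadratic form at one
vector. The dynamical part is one change of variables, which shows that along
almost every trajectory the logarithm of the norm has finite variation outside any
ball around the origin. Together with a bound on the time spent in annuli, this
gives global existence and convergence. No recurrence argument, time sampling or
rescaling of time is needed. A few more lines recover the full S-lemma and the
stability verification theorem of the same authors.
\end{abstract}

\section{Introduction}

Noisy measurements rarely single out one model. Direct data-driven control
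therefore looks for a controller that works for every model that could have
produced them. For linear systems this leads to matrix inequalities through a
matrix S-lemma \cite{WCM,QMI}. For polynomial systems, one approach uses Lyapunov
functions and sum of squares (SOS) programming \cite{Guo}. Another uses Rantzer's
density functions \cite{Rantzer}, which make the design problem convex \cite{PPR}
and were applied to noisy data in \cite{Dai}.

Huang, Camlibel, Carloni and van Waarde \cite{HCCW} take the second approach. They
assume an energy bound on the noise and a full-rank data matrix, and they allow
some parameters to be known. Their design theorem \cite[Thm.~2]{HCCW} turns a
solution of an SOS program, subject to an integrability condition, into a
controller. For each consistent system, almost all closed-loop trajectories
converge to zero. The proof rests on two substantial ingredients, namely a
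multiplier-free S-lemma developed for this purpose and Rantzer's theorem.

This note proves the design theorem from textbook facts about ordinary
differential equations and integration. Its contributions are as follows.
\begin{enumerate}
\item We prove Rantzer's theorem for nonnegative densities in two short steps,
under its original hypotheses. The key is to read its integrability hypothesis as
a bound on the variation of $\log\|x(t)\|$.
\item We obtain the implication needed from the S-lemma in one line, and its
converse by completing a square. This also gives the stability verification
theorem \cite[Thm.~3]{HCCW}.
\end{enumerate}
The theorems belong to \cite{HCCW} and \cite{Rantzer}. What we offer is a simpler
argument, which differs from the existing ones in three ways.
\begin{enumerate}[label=(\roman*)]
\item It works with the given flow, even when that flow is incomplete. There is no
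special case to be treated first and no auxiliary vector field.
\item It stays in continuous time, so no convergence statement has to be
transferred from sampling instants to the times between them.
\item The matrix inequality is handled without computing a maximizer or invoking
the Schur complement criterion. Strict and non-strict inequalities are treated
together.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:previous}
reviews the known proofs. The theorems are stated in Section~\ref{sec:method} and
illustrated in Section~\ref{sec:example}. All proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} closes the note.

\section{Notation and problem formulation}\label{sec:problem}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Omega:=\R^n\setminus\{0\}$.
``Almost every'' refers to Lebesgue measure, and $\mathbf 1_E$ is the indicator of
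$E$. For a symmetric matrix, $P>0$ and $P\ge0$ mean positive definite and positive
semidefinite. If $P>0$, then $\|w\|_P:=(w^\top Pw)^{1/2}$. The operator $\vect$
stacks columns and $\otimes$ is the Kronecker product. For an index set $s$, the
symbols $v_s$ and $D_{s\bullet}$ denote the corresponding entries of a vector $v$
and rows of a matrix $D$.

Polynomial matrices in $x\in\R^n$ form the set $\R^{p\times q}[x]$. The $r\times r$
ones of the form $Q^\top Q$, with $Q$ polynomial, form $\sos^r[x]$. They are
positive semidefinite at every point. Finally, $\mathcal V$ is the set of
polynomials that vanish at $0$ and are positive on $\Omega$.

\subsection{Problem formulation}
The setting is that of \cite{HCCW}. The system is
\[
\dot x=A_{\rm true}F(x)+B_{\rm true}G(x)u+w,\qquad x\in\R^n,\quad u\in\R^m,
\]
where $F\in\R^p[x]$ and $G\in\R^{q\times m}[x]$ are known and $F(0)=0$. A
prescribed, possibly empty, set of entries of $A_{\rm true}$ and $B_{\rm true}$ is
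known as well. Samples are taken at times $t_0,\dots,t_{T-1}$. Let
$\dot{\mathcal X}$, $\mathcal F$ and $\mathcal{GU}$ be the matrices with columns
$\dot x(t_i)$, $F(x(t_i))$ and $G(x(t_i))u(t_i)$. The noise satisfies
$\sum_i\|w(t_i)\|^2\le\Phi_{11}$ for a known $\Phi_{11}\ge 0$.

Let $\Sigma$ be the set of pairs $(A,B)$ that have the prescribed entries and
satisfy
\begin{equation}\label{eq:noise}
\big\|\vect(\dot{\mathcal X}-A\mathcal F-B\,\mathcal{GU})\big\|^2\le\Phi_{11}.
\end{equation}
It contains the true system. As in \cite{HCCW}, the following assumption is in
force throughout.

\begin{assumption}\label{as:rank}
The rows of $\begin{bmatrix}\mathcal F\\ \mathcal{GU}\end{bmatrix}$ are linearly
independent.
\end{assumption}

A feedback $u=K(x)$ and a pair $(A,B)\in\Sigma$ give the noise-free closed loop
\begin{equation}\label{eq:closed}
\dot x=AF(x)+BG(x)K(x).
\end{equation}

\begin{problem}[Design]
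Give conditions on $K$ which ensure that, for each $(A,B)\in\Sigma$, almost all
solutions of \eqref{eq:closed} tend to zero.
\end{problem}

\begin{problem}[Verification]
Given $K$, decide whether the systems \eqref{eq:closed} with $(A,B)\in\Sigma$ have
a common polynomial Lyapunov function.
\end{problem}

\section{Connection to previous work}\label{sec:previous}

We number the results of \cite{HCCW} as in its revised version, in which the
proofs form Section~6. The proof of the design theorem given there has an
algebraic part and a dynamical part.

\begin{enumerate}
\item \emph{The algebraic part.} A parametrization of $\Sigma$ is taken from
\cite{QMI}. A linear function is optimized over this set, the resulting inequality
is squared, and a Schur complement is taken after a case distinction
\cite[Lem.~7]{HCCW}. A second argument treats strict inequalities
\cite[Thm.~8]{HCCW}.

Behind these results are two classical facts. A linear constraint with
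ellipsoidal uncertainty is a second-order cone constraint \cite{BTN}, and such a
constraint can be written as an arrow-shaped matrix inequality \cite{Lobo}. Our
Lemma~\ref{lem:S} is a direct verification of this equivalence. Testing a matrix
inequality on a vector that contains the uncertain parameter, as we do, is
familiar from the easy direction of the S-lemma.

\item \emph{The dynamical part.} This is Rantzer's theorem, which \cite{HCCW}
quotes. The proof in \cite{Rantzer} first assumes that the density $\rho$ is
integrable away from the origin and that $\|f(x)\|/\|x\|$ is bounded, where $f$ is
the vector field. It establishes a measure-theoretic result on points that return
to a set infinitely often and applies it to the time-one map through Liouville's
formula. It then passes from integer times to all times. Finally, it removes the
extra assumptions by rescaling $f$ and $\rho$.

Van Handel's alternative proof \cite{vH} applies the Borel--Cantelli lemma along
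suitably chosen sampling times. Karabacak, Wisniewski and Leth \cite{KWL} count
visits to a set by means of transfer operators and Tonelli's theorem; see also
\cite{RVFG}. Their continuous-time theorem assumes forward completeness and
integrability of $\rho$ away from the attractor. It is deduced from a family of
sampled systems by a crossing argument. Forward completeness can fail under the
hypotheses of the design theorem (Section~\ref{sec:example}). Masubuchi and
Kikuchi \cite{MK} give criteria for time-varying systems that do not assume
completeness; we compare with that work at the level of statements only.
Lorenzetti and Weiss \cite{LW} develop transfer operators for incomplete flows.
\end{enumerate}

Our inequality \eqref{eq:key} is a form of the known duality between cost and
density \cite{Rantzer,RH}. It is the continuous-time counterpart, for incomplete
flows, of the count in \cite[Thm.~3.2]{KWL}, which is the closest earlier argument
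that we know. The simplification comes from the cost to which we apply it. Besides
the time spent in a set, we measure the logarithmic speed $\|f(x)\|/\|x\|$. This
is the quantity that enters Rantzer's rescaling of time. Used as a cost, it makes
both the rescaling and the sampling unnecessary.

\section{Methodology}\label{sec:method}

We first write $\Sigma$ as an ellipsoid, and then state the design and
verification theorems.

\subsection{The set $\Sigma$ as an ellipsoid}
Put
\[
v:=\begin{bmatrix}\vect(A^\top)\\ \vect(B^\top)\end{bmatrix},\qquad
\mathcal D:=\begin{bmatrix}I\otimes\mathcal F\\ I\otimes\mathcal{GU}\end{bmatrix}.
\]
Let $s$ index the known entries of $v$, and let $\bar s$ index the $\ell$ unknown
ones. With $e:=\vect(\dot{\mathcal X}^\top)-\mathcal D_{s\bullet}^\top v_s$,
inequality \eqref{eq:noise} reads
$\|e-\mathcal D_{\bar s\bullet}^\top v_{\bar s}\|^2\le\Phi_{11}$. Hence $\Sigma$
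is described by $v_{\bar s}\in\mathcal Z(N)$, where
\[
\mathcal Z(N):=\Big\{z\in\R^\ell\ \Big|\
\begin{bmatrix}1\\ z\end{bmatrix}^{\!\top}\! N\begin{bmatrix}1\\ z\end{bmatrix}\ge0\Big\},
\qquad
N=\begin{bmatrix}N_{11}&N_{12}\\ N_{21}&N_{22}\end{bmatrix}
:=\begin{bmatrix}\Phi_{11}-e^\top e& e^\top\mathcal D_{\bar s\bullet}^\top\\
\mathcal D_{\bar s\bullet}e&-\mathcal D_{\bar s\bullet}\mathcal D_{\bar s\bullet}^\top\end{bmatrix}.
\]
Assumption~\ref{as:rank} gives $N_{22}<0$. Define
\begin{equation}\label{eq:Pz}
P:=-N_{22},\qquad \hat z:=-N_{22}^{-1}N_{21},\qquad
\delta:=N_{11}-N_{12}N_{22}^{-1}N_{21}.
\end{equation}
The quadratic form defining $\mathcal Z(N)$ equals $\delta-\|z-\hat z\|_P^2$.
Since $\Sigma$ is nonempty, $\delta\ge0$, and therefore
\begin{equation}\label{eq:ell}
\mathcal Z(N)=\{\hat z+\sqrt\delta\,w\mid \|w\|_P\le1\}.
\end{equation}
This includes the case $\delta=0$, in which both sides equal $\{\hat z\}$. For
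$\lambda\in\R^\ell$ and $\mu,\beta\in\R$, let
\begin{equation}\label{eq:M}
M(\lambda,\mu,\beta):=\begin{bmatrix}d-\beta&\sqrt\delta\,\lambda^\top\\
\sqrt\delta\,\lambda& dP\end{bmatrix},
\qquad\text{where } d:=\mu+\lambda^\top\hat z .
\end{equation}
Substituting \eqref{eq:Pz} gives exactly the matrix that appears in Theorems~2, 3
and~8 of \cite{HCCW}, where $\delta$ is written $N|N_{22}$.

\subsection{Data-driven control design}
We begin with Rantzer's theorem \cite{Rantzer}, which we prove in
Section~\ref{sec:pf1}.

\begin{theorem}\label{th:density}
Let $f:\R^n\to\R^n$ and $\rho:\Omega\to[0,\infty)$ be continuously differentiable,
with $f(0)=0$. Assume that $\rho(x)\|f(x)\|/\|x\|$ is integrable on
$\{\|x\|\ge1\}$ and that $\nabla\cdot(\rho f)>0$ almost everywhere. Then, for
almost every initial state, the solution of $\dot x=f(x)$ exists on $[0,\infty)$
and tends to zero.
\end{theorem}

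Following \cite{PPR,HCCW}, the density and the controller are sought in the form
$\rho=a/b^\alpha$ and $K=c/a$, with $a$, $b$ and $c$ polynomial. Let $R(x)$ be the
polynomial vector determined by
\begin{equation}\label{eq:R}
R^\top v=b\,\nabla\cdot(aAF+BGc)-\alpha\,\frac{\partial b}{\partial x}\,(aAF+BGc)
\qquad\text{for all }(A,B).
\end{equation}
Explicitly, $R$ stacks the blocks $b\,\partial_i(aF)-\alpha(\partial_ib)\,aF$ for
$i=1,\dots,n$, followed by the blocks $b\,\partial_i(Gc)-\alpha(\partial_ib)\,Gc$
for $i=1,\dots,n$. The main theorem is the following \cite[Thm.~2]{HCCW}.

\begin{theorem}\label{th:design}
Let Assumption~\ref{as:rank} hold. Let $a,b,\beta\in\R[x]$, $c\in\R^m[x]$ and
$\alpha,\epsilon>0$ satisfy:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $b$ and $\beta$ are positive on $\Omega$;
\item $aF/(b^\alpha\|x\|)$ and $Gc/(b^\alpha\|x\|)$ are integrable on
$\{\|x\|\ge1\}$;
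\item $c(0)=0$;
\item $a-\epsilon\in\sos^1[x]$;
\item $M\big(R_{\bar s}(x),\,R_s^\top(x)v_s,\,\beta(x)\big)\in\sos^{1+\ell}[x]$.
\end{enumerate}
Put $K=c/a$. Then, for each $(A,B)\in\Sigma$ and almost every initial state, the
solution of \eqref{eq:closed} exists on $[0,\infty)$ and tends to zero.
\end{theorem}

The proof is in Section~\ref{sec:pf2}. The exceptional set of initial states may
depend on $(A,B)$, and Lyapunov stability is not asserted.

\subsection{Stability verification}
The second problem concerns the following notion from \cite{HCCW}.

\begin{definition}
Let $K:\R^n\to\R^m$ be continuous with $K(0)=0$. The data are \emph{informative
for closed-loop stability} with respect to $K$ if some radially unbounded
$V\in\mathcal V$ satisfies $\frac{\partial V}{\partial x}(AF+BGK)<0$ on $\Omega$
for all $(A,B)\in\Sigma$. They are \emph{informative for stabilization} if this
holds for some such $K$.
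\end{definition}

Given $V$ and $K$, let $L(x)$ be the vector determined by
$L^\top v=-\frac{\partial V}{\partial x}(AF+BGK)$ for all $(A,B)$. The next
theorem is \cite[Thm.~3]{HCCW}, and its proof is in Section~\ref{sec:pf3}.

\begin{theorem}\label{th:verify}
Let Assumption~\ref{as:rank} hold, and let $K$ be continuous with $K(0)=0$. The
data are informative for closed-loop stability with respect to $K$ if and only if
there are a radially unbounded $V\in\mathcal V$ and a function
$\beta:\Omega\to(0,\infty)$ such that
\[
M\big(L_{\bar s}(x),\,L_s^\top(x)v_s,\,\beta(x)\big)\ge0
\qquad\text{for all }x\in\Omega .
\]
In that case the data are informative for stabilization, and the origin of
\eqref{eq:closed} is globally asymptotically stable for every $(A,B)\in\Sigma$.
\end{theorem}

\section{Illustrative example}\label{sec:example}

The following example, a variant of a planar example in \cite{Rantzer}, shows that
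any proof of Theorem~\ref{th:design} must cope with finite escape times.

\begin{example}
Let $n=m=2$, $F(x)=(x_1^2-x_2^2,\,2x_1x_2)^\top$ and $G=I$. Suppose it is known
that $A=I$ and $B=\operatorname{diag}(\theta_1,\theta_2)$, with $\theta_1$ and
$\theta_2$ unknown. Take four samples with states $(1,0)$, $(1,1)$, $(0,0)$,
$(0,0)$ and inputs $(0,0)$, $(0,0)$, $(1,0)$, $(0,1)$, and let
\[
\dot{\mathcal X}=\begin{bmatrix}1&0&1&0\\0&2&0&1\end{bmatrix},\qquad
\Phi_{11}=\tfrac1{16}.
\]
The matrix in Assumption~\ref{as:rank} is $\operatorname{diag}(1,2,1,1)$. Moreover
$P=I$, $\hat z=(1,1)^\top$ and $\delta=\frac1{16}$.

Choose $a=\epsilon=1$, $b=\beta=\|x\|^2$, $c=-x$ and $\alpha=2$. The vectors in
(ii) have norms $\|x\|^{-3}$ and $\|x\|^{-4}$, so (i)--(iv) hold. By \eqref{eq:R},
\[
R^\top v=\theta_1(3x_1^2-x_2^2)+\theta_2(3x_2^2-x_1^2),
\]
so the matrix in (v) equals
\[
\frac{x_1^2}{4}\begin{bmatrix}4&3&-1\\3&8&0\\-1&0&8\end{bmatrix}
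+\frac{x_2^2}{4}\begin{bmatrix}4&-1&3\\-1&8&0\\3&0&8\end{bmatrix}.
\]
Both constant matrices are diagonally dominant with positive diagonal, hence
positive semidefinite, and (v) holds. Theorem~\ref{th:design} thus applies to
$K(x)=-x$. On the invariant line $x_2=0$, however, the closed loop is
$\dot x_1=x_1(x_1-\theta_1)$ with $\theta_1\ge\frac34$. Its solutions escape in
finite time when $x_1(0)>\theta_1$. None of the closed-loop systems is forward
complete.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{The matrix inequality}
Only the first assertion of part (a) below is needed for
Theorem~\ref{th:design}.

\begin{lemma}\label{lem:S}
Let $N$ be any symmetric matrix of size $1+\ell$ with $N_{22}<0$ and
$\delta\ge0$. Let $\lambda\in\R^\ell$, $\mu\in\R$ and $\beta\ge0$. Put
$M:=M(\lambda,\mu,\beta)$ and
$\kappa:=\min_{z\in\mathcal Z(N)}(\mu+\lambda^\top z)$.
\begin{enumerate}[label=\textup{(\alph*)}]
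\item If $M\ge0$, then $\kappa\ge\beta/2$. If $M>0$, then $\kappa>\beta/2$.
\item If $\kappa\ge\beta$, then $M\ge0$. If $\kappa>\beta$, then $M>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The top left entry of $M$ shows that $d\ge\beta\ge0$. By \eqref{eq:ell}, write
$z\in\mathcal Z(N)$ as $\hat z+\sqrt\delta\,w$ with $\|w\|_P\le1$. Then
\[
0\le\begin{bmatrix}1\\ w\end{bmatrix}^{\!\top}\! M\begin{bmatrix}1\\ w\end{bmatrix}
=d-\beta+2\sqrt\delta\,\lambda^\top w+d\|w\|_P^2
\le 2(\mu+\lambda^\top z)-\beta .
\]
The first inequality is strict if $M>0$.

(b) By \eqref{eq:ell}, we have $d+\sqrt\delta\,\lambda^\top w\ge\kappa$ whenever
$\|w\|_P\le1$. Hence $d\ge\kappa$ and, by scaling,
$\sqrt\delta\,|\lambda^\top w|\le(d-\kappa)\|w\|_P$ for all $w$. For all $t\in\R$
and $w\in\R^\ell$, it follows that
\[
\begin{bmatrix}t\\ w\end{bmatrix}^{\!\top}\! M\begin{bmatrix}t\\ w\end{bmatrix}
\ge(d-\kappa)\big(|t|-\|w\|_P\big)^2+(\kappa-\beta)t^2+\kappa\|w\|_P^2 .
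\]
Both assertions can be read off from the right-hand side.
\end{proof}

\begin{remark}
The lemma contains both forms of the specialized S-lemma
\cite[Lem.~7, Thm.~8]{HCCW}. It shows that $\kappa\ge0$ if and only if
$M(\lambda,\mu,0)\ge0$. It also shows that $\kappa>0$ if and only if
$M(\lambda,\mu,0)>0$, and if and only if $M(\lambda,\mu,\beta)\ge0$ for some
$\beta>0$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:density}}\label{sec:pf1}
We use these textbook facts about a $C^1$ vector field
\cite[Chs.~II and V]{Hartman}. The solution $\phi_t(x)$ starting at $x$ is unique
and has a maximal interval of existence $(-\tau_-(x),\tau_+(x))$. If it is bounded
on $[0,\tau_+(x))$, then $\tau_+(x)=\infty$. The map $(t,x)\mapsto\phi_t(x)$ is
$C^1$ on an open domain, and $\phi_t$ is a diffeomorphism from its domain onto
that of $\phi_{-t}$. Its Jacobian determinant $J_t$ is positive and satisfies
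Liouville's formula $\partial_tJ_t(x)=(\nabla\cdot f)(\phi_t(x))\,J_t(x)$. Since
$f(0)=0$, solutions that start in $\Omega$ stay in $\Omega$.

\medskip\noindent\emph{Step 1: a change of variables.}
Put $\sigma:=\nabla\cdot(\rho f)$, which is nonnegative on $\Omega$ by continuity.
For $y\in\Omega$, Liouville's formula gives
\[
\sigma(\phi_{-t}(y))\,J_{-t}(y)=-\partial_t\big[\rho(\phi_{-t}(y))\,J_{-t}(y)\big].
\]
The bracket is nonnegative and equals $\rho(y)$ at $t=0$. So the integral of the
left-hand side over $0<t<\tau_-(y)$ is at most $\rho(y)$. Let $h\ge0$ be a Borel
function on $\Omega$. Tonelli's theorem and the substitution $x=\phi_{-t}(y)$,
made for each fixed $t$, give
\begin{equation}\label{eq:key}
\int_\Omega\sigma(x)\int_0^{\tau_+(x)}\!h(\phi_t(x))\,dt\,dx
=\int_\Omega h(y)\int_0^{\tau_-(y)}\!\sigma(\phi_{-t}(y))J_{-t}(y)\,dt\,dy
\le\int_\Omega h\rho\,dy .
\end{equation}

\medskip\noindent\emph{Step 2: the choice of $h$.}
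For $k=1,2,\dots$, let
\[
h_k(x):=\frac{\|f(x)\|}{\|x\|}\,\mathbf 1_{\{\|x\|\ge1/k\}}
+\mathbf 1_{\{1/k\le\|x\|\le k\}} .
\]
Each $h_k\rho$ is integrable, by the hypothesis and by continuity on compact
annuli. As $\sigma>0$ almost everywhere, \eqref{eq:key} shows that almost every
$x\in\Omega$ satisfies
\begin{equation}\label{eq:finite}
\int_0^{\tau_+(x)}h_k(\phi_t(x))\,dt<\infty\qquad\text{for all }k .
\end{equation}
Fix such an $x$ and put $r(t):=\|\phi_t(x)\|$, so that
$|\dot r(t)|\le\|f(\phi_t(x))\|$. The function $\log\max\{r(t),1/k\}$ is locally
Lipschitz, and its derivative is at most $h_k(\phi_t(x))$ in absolute value for
almost every $t$. By \eqref{eq:finite}, it has a finite limit as $t\to\tau_+(x)$.
In particular $r$ is bounded, so $\tau_+(x)=\infty$.

Suppose that $\bar r:=\limsup_{t\to\infty}r(t)$ is positive, and choose $k$ with
$1/k<\bar r<k$. Since $\max\{r(t),1/k\}$ converges, we get $r(t)\to\bar r$. But
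then $h_k(\phi_t(x))\ge1$ for all large $t$, which contradicts \eqref{eq:finite}.
Hence $r(t)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:design}}\label{sec:pf2}
Fix $(A,B)\in\Sigma$, and put $f:=AF+BGc/a$ and $\rho:=a/b^\alpha$. By (iv),
$a\ge\epsilon$, so $f$ is smooth. Also $f(0)=0$, by (iii) and $F(0)=0$. By (i),
$\rho$ is smooth and positive on $\Omega$. Since $\rho f=b^{-\alpha}(aAF+BGc)$,
condition (ii) makes $\rho\|f\|/\|x\|$ integrable on $\{\|x\|\ge1\}$. On $\Omega$,
the product rule and \eqref{eq:R} give
\[
b^{\alpha+1}\,\nabla\cdot(\rho f)=R^\top v
=R_s^\top v_s+R_{\bar s}^\top v_{\bar s}\ \ge\ \beta/2\ >\ 0 ,
\]
where the inequality $\ge$ follows from (v) and Lemma~\ref{lem:S}(a), because
$v_{\bar s}\in\mathcal Z(N)$. Theorem~\ref{th:density} now applies. \qed

\subsection{Proof of Theorem~\ref{th:verify}}\label{sec:pf3}
Fix $V$ and $x\in\Omega$, and let $\kappa(x)$ be the minimum of $L^\top(x)v$ over
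$\Sigma$. The Lyapunov inequality holds at $x$ for all $(A,B)\in\Sigma$ exactly
when $\kappa(x)>0$. In that case, Lemma~\ref{lem:S}(b) gives the matrix inequality
with $\beta(x):=\kappa(x)$. Conversely, the matrix inequality gives
$\kappa(x)\ge\beta(x)/2>0$ by Lemma~\ref{lem:S}(a). This proves the equivalence,
and informativity for stabilization follows from the definition.

The last claim is Lyapunov's usual argument. The function $V$ is nonincreasing
along every solution, which gives stability and boundedness. If $V$ stayed above a
positive level, the solution would remain in a compact subset of $\Omega$. There
$\dot V$ is bounded above by a negative constant, which is impossible. So every
solution tends to zero. \qed

\section{Conclusion}\label{sec:conclusion}

We have reproved the design theorem of \cite{HCCW} under its original hypotheses,
together with the density theorem and the S-lemma on which it was based. The SOS
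condition bounds the divergence from below through one evaluation of a quadratic
form. One change of variables then bounds, for almost every trajectory, the
variation of its logarithmic norm away from the origin and the time it spends in
each annulus. These two bounds rule out escape and force convergence.

Inequality \eqref{eq:key} holds for every nonnegative Borel cost $h$. It may
therefore also be useful for data-driven design with performance guarantees, a
direction proposed in \cite{HCCW}.

\end{document}
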